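# A short proof of the approximation bound for Fourier neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhumekenov, Takhanov, Castro and Assylbekov proved that Silvescu's Fourier neural network with $n$ neurons achieves squared error at most $4^{d-1}C^2/n$ for any function of $d$ variables whose Fourier measure has mass at most $C$. This paper gives a self-contained proof consisting of one average over roots of unity and one variance computation. It needs no induction, convex hulls or limits. The same argument reduces the factor $4^{d-1}$ to $d$ and keeps the original bound on the output weights. A separate example shows that the factor $d$ is optimal up to an absolute constant.

**KEYWORDS**

approximation error, Fourier neural networks, random sampling, roots of unity

## 1 | INTRODUCTION

In a standard two-layer neural network, each hidden neuron applies a nonlinearity to a weighted sum of the inputs. Silvescu [1] proposed a Fourier Neural Network (FNN) whose neurons instead multiply $d$ cosines, one for each input. Barron's $O(1/n)$ bound on the squared error of sigmoidal networks [2] does not cover this architecture. The same rate was conjectured for it in Reference [3] and proved by Zhumekenov, Takhanov, Castro and Assylbekov [4], with the explicit bound $4^{d-1}C^2/n$ (see also the thesis [5]).

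The purpose of this paper is to simplify that proof. The whole argument is in Section 3.2, and it gives the stronger bound $dC^2/n$. Section 4, which the proof does not use, shows that linear growth in $d$ cannot be avoided.

## 2 | OVERVIEW

### 2.1 | General model

A Silvescu network with $n$ neurons is a function of $x\in\mathbb R^d$ of the form

$$
f_n(x)=\sum_{k=1}^{n}c_k\prod_{j=1}^{d}\cos(a_{kj}x_j+b_{kj}),\qquad a_{kj},\,b_{kj},\,c_k\in\mathbb R. \tag{1}
$$

The output weights $c_k$ may vanish, so networks with fewer neurons also have this form. We call a function $\gamma\cos(w\cdot x+b)$ a *plane wave*.

### 2.2 | Existing proof

The only earlier proof we know is that of Reference [4], which uses four lemmas. The first, quoted from Barron [2], is Maurey's lemma on the closed convex hull of a bounded set in a Hilbert space. The second uses random sampling to place the target function in the closed convex hull of plane waves. The third expands a plane wave into $2^{d-1}$ neurons by induction on $d$. The fourth combines the two inclusions. Maurey's lemma, itself a sampling argument, then selects $n$ neurons. These have amplitude up to $2^{d-1}C$, which produces the factor $4^{d-1}$.

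### 2.3 | Discussion

Our proof samples only once. A plane wave is exactly a combination of $d$ neurons, so a network with $n$ neurons has room for $\lfloor n/d\rfloor$ whole plane waves. There is no need to select individual neurons afterwards.

Both ingredients have precedents. The sampling argument is due to Maurey [6], and estimates of this kind were brought to neural networks by Jones [7] and Barron [2]. The variance computation for plane waves also appears inside the proof of Lemma 2 of Reference [4]. We use it with a standard shrinkage of the sample mean, which absorbs the rounding of $n/d$.

That the sine of a sum of $d$ variables is a sum of $d$ separable terms is known from the work of Beylkin and Mohlenkamp [8] and of Mohlenkamp and Monzón [9]. The version with equally spaced shifts in Lemma 1 is the scalar form of an operator identity of Gühne, Lu, Gao and Pan [10, following Equation (6)]. We prove it for completeness and do not claim it as new. Our contribution is to observe that this identity removes the induction, the convexity arguments and the second sampling from the proof, and that the resulting dependence on $d$ has the optimal order.

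## 3 | MAIN RESULTS

### 3.1 | Proposition

Let $B\subset\mathbb R^d$ be measurable and let $C>0$. As in Reference [4], the class $\Gamma_{C,B}$ consists of the functions $f:B\to\mathbb R$ that can be written as

$$
f(x)=\int_{\mathbb R^d}e^{i(w\cdot x+\theta(w))}\,F(dw),\qquad x\in B, \tag{2}
$$

where $\theta$ is real and measurable, and $F$ is a nonnegative measure with total mass $C_f\le C$. The set $B$ need not be bounded.

**Theorem 1.** *For every $f\in\Gamma_{C,B}$, every probability measure $\mu$ and every $n\ge1$, there is a network $f_n$ of the form (1) with $\sum_k|c_k|\le 2^{d-1}C$ and*

$$
\int_B|f(x)-f_n(x)|^2\,\mu(dx)\le\frac{d\,C^2}{n}. \tag{3}
$$

Since $d\le4^{d-1}$ for all $d\ge1$, this contains Theorem 1 of Reference [4], together with the bound on the weights noted at the end of its proof.

### 3.2 | Proof

**Lemma 1.** *For all real $t_1,\dots,t_d$,*

$$
\cos(t_1+\dots+t_d)=\frac{2^{d-1}}{d}\sum_{\ell=0}^{d-1}(-1)^\ell\prod_{j=1}^{d}\cos\Big(t_j+\frac{\pi\ell}{d}\Big). \tag{4}
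$$

*Proof.* Average the polynomial $P(z)=\prod_{j=1}^d(e^{it_j}z+e^{-it_j})$ over the roots of unity $z_\ell=e^{2\pi i\ell/d}$, $0\le\ell<d$. The powers $z,\dots,z^{d-1}$ average to zero, which leaves the sum of the leading and constant coefficients, $2\cos(t_1+\dots+t_d)$. On the other hand, the $j$th factor of $P(z_\ell)$ equals $2e^{i\pi\ell/d}\cos(t_j+\pi\ell/d)$, so $P(z_\ell)=2^d(-1)^\ell\prod_j\cos(t_j+\pi\ell/d)$. ∎

*Proof of Theorem 1.* We may assume $C_f>0$, since otherwise $f=0$. Draw $w$ from the distribution $F/C_f$ and put $g(x)=C_f\cos(w\cdot x+\theta(w))$. Then $|g|\le C$, and the real part of Equation (2) says that $\mathbb E\,g(x)=f(x)$ on $B$. Take $m=\lfloor n/d\rfloor\ge0$ independent copies $g_1,\dots,g_m$ of $g$ and set

$$
f_n=\frac{1}{m+1}\sum_{r=1}^m g_r .
$$

By Lemma 1 with $t_j=w_jx_j+\theta(w)/d$, each $g_r$ is a combination of $d$ neurons with weights $\pm2^{d-1}C_f/d$. As $md\le n$, the function $f_n$ has the form (1), and $\sum_k|c_k|\le2^{d-1}C$.

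At each $x\in B$ we have $(m+1)(f-f_n)=f+\sum_{r}(f-g_r)$, where the terms $f-g_r$ are independent with mean zero. Hence

$$
\mathbb E\,|f(x)-f_n(x)|^2=\frac{f(x)^2+m\operatorname{Var}g(x)}{(m+1)^2}\le\frac{C^2}{m+1}\le\frac{d\,C^2}{n}.
$$

Integrate over $B$ with respect to $\mu$. By Fubini's theorem, (3) holds in expectation, so it holds for some outcome. ∎

## 4 | A HARD FUNCTION IN $\Gamma_{C,B}$

We now show that a single plane wave already forces a factor of order $d$ in (3). In this section $B=[0,2\pi]^d$, the measure $\mu$ is uniform on $B$, and $\|\cdot\|$ is the $L_2(\mu)$ norm in the relevant dimension.

### 4.1 | Correlation with a plane wave

Let $S_d$ be the number of heads in $d$ tosses of a fair coin, and define

$$
p_{d,n}=\Pr(S_d<n),\qquad I_d(h)=\int_B h(x)\,e^{i(x_1+\dots+x_d)}\,\mu(dx).
$$

The next proof removes one neuron by applying a suitable linear functional in one variable. This device comes from the substitution method for tensor rank [11].

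**Lemma 2.** *Every network $h$ of the form (1) satisfies $|I_d(h)|^2\le p_{d,n}\|h\|^2$.*

*Proof.* We use induction on $d$, allowing $d=0$ and $n=0$. If $n=0$, then $h=0$. If $d=0$ and $n\ge1$, then $h$ is a constant and $p_{0,n}=1$. The claim holds in both cases.

Let $d,n\ge1$, and write $x=(y,s)$ with $s=x_d$. The continuous function

$$
\beta\mapsto\int_0^{2\pi}\cos(a_{nd}s+b_{nd})\cos(s+\beta)\,ds
$$

takes opposite values at $0$ and $\pi$, so it vanishes at some $\beta$. For this $\beta$, put

$$
h_1(y)=\frac1{2\pi}\int_0^{2\pi}h(y,s)\cos(s+\beta)\,ds,\qquad
h_2(y)=\frac1{2\pi}\int_0^{2\pi}h(y,s)\sin(s+\beta)\,ds .
$$

Both are networks in $d-1$ variables. The network $h_2$ has $n$ neurons, while $h_1$ has only $n-1$ by the choice of $\beta$. The functions $\sqrt2\cos(s+\beta)$ and $\sqrt2\sin(s+\beta)$ are orthonormal, so Bessel's inequality in $s$, integrated over $y$, gives

$$
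\|h_1\|^2+\|h_2\|^2\le\tfrac12\|h\|^2 .
$$

Moreover, $e^{i\beta}I_d(h)=I_{d-1}(h_1)+iI_{d-1}(h_2)$. The induction hypothesis and the Cauchy–Schwarz inequality now give

$$
|I_d(h)|^2\le\Big(\sqrt{p_{d-1,n-1}}\,\|h_1\|+\sqrt{p_{d-1,n}}\,\|h_2\|\Big)^2\le\frac{p_{d-1,n-1}+p_{d-1,n}}{2}\,\|h\|^2 .
$$

Conditioning on the last toss shows that the final fraction equals $p_{d,n}$. ∎

### 4.2 | Lower bound

**Theorem 2.** *The function $f(x)=C\cos(x_1+\dots+x_d)$ belongs to $\Gamma_{C,B}$, and every network (1), with unrestricted weights, satisfies*

$$
\|f-f_n\|^2\ge C^2\Big(\frac12-p_{d,n}\Big). \tag{5}
$$

*Consequently, for $d\ge5$ the factor $d$ in Theorem 1 cannot be replaced by a number smaller than $(d-4)/8$.*

*Proof.* Equation (2) holds with $\theta=0$ and masses $C/2$ at $\pm(1,\dots,1)$. By scaling, take $C=1$. Then $\|f\|^2=1/2$ and $\int_B ff_n\,d\mu=\operatorname{Re}I_d(f_n)$, so Lemma 2 gives

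$$
\|f-f_n\|^2\ge\frac12-2\sqrt{p_{d,n}}\,\|f_n\|+\|f_n\|^2\ge\frac12-p_{d,n}.
$$

Now let $d\ge5$ and $n=\lceil d/4\rceil$. By symmetry and Chebyshev's inequality,

$$
p_{d,n}=\frac12\Pr\Big(\Big|S_d-\frac d2\Big|>\frac d4\Big)\le\frac2d .
$$

Therefore $n\|f-f_n\|^2\ge\frac d4\big(\frac12-\frac2d\big)=\frac{d-4}{8}$. ∎

## 5 | CONCLUSION

The approximation theorem for Silvescu's FNN follows from sampling plane waves and writing each of them with $d$ neurons. This argument also shows that $\lceil dC^2/\varepsilon^2\rceil$ neurons suffice for $L_2(\mu)$ error $\varepsilon$. For fixed $C$ and $\varepsilon$, the width therefore need not grow exponentially with the dimension.

As in Reference [4], the result concerns the existence of a good network and gives no guarantee for training, and the bound on the output weights remains exponential in $d$. Theorem 2 determines the order of the best constant valid for all $n$. It does not exclude better bounds when $n$ is much larger than $d$.

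## REFERENCES

1. A. Silvescu, *Fourier neural networks*, Proc. International Joint Conference on Neural Networks (IJCNN'99), vol. 1, IEEE, 1999, pp. 488–491.
2. A. R. Barron, *Universal approximation bounds for superpositions of a sigmoidal function*, IEEE Trans. Inf. Theory 39(3) (1993), 930–945.
3. A. Zhumekenov, M. Uteuliyeva, O. Kabdolov, R. Takhanov, Z. Assylbekov, and A. J. Castro, *Fourier neural networks: A comparative study*, arXiv:1902.03011, 2019.
4. A. Zhumekenov, R. Takhanov, A. J. Castro, and Z. Assylbekov, *Approximation error of Fourier neural networks*, Stat. Anal. Data Min. 14 (2021), 258–270.
5. A. Zhumekenov, *Convergence rate of Fourier neural networks*, Master's thesis, Nazarbayev University, 2019.
6. G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle 1980–1981, Exp. No. V, École Polytechnique, Palaiseau, 1981.
7. L. K. Jones, *A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training*, Ann. Stat. 20(1) (1992), 608–613.
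8. G. Beylkin and M. J. Mohlenkamp, *Algorithms for numerical analysis in high dimensions*, SIAM J. Sci. Comput. 26(6) (2005), 2133–2159.
9. M. J. Mohlenkamp and L. Monzón, *Trigonometric identities and sums of separable functions*, Math. Intelligencer 27(2) (2005), 65–69.
10. O. Gühne, C.-Y. Lu, W.-B. Gao, and J.-W. Pan, *Toolbox for entanglement detection and fidelity estimation*, Phys. Rev. A 76 (2007), 030305; arXiv:0706.2432.
11. P. Bürgisser, M. Clausen, and M. A. Shokrollahi, *Algebraic complexity theory*, Springer, Berlin, 1997.
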